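# The Power of Randomization Tests in Adaptive Experiments for Policy Choice

Claude

*Autonomous unpublished manuscript*

**Abstract**

After an adaptive experiment, the hypothesis of no treatment effects can be tested exactly by re-running the assignment algorithm on the observed outcomes. We ask whether this test has power under the algorithms that Kasy and Sautmann study for policy choice. We assume binary outcomes, $k\ge3$ treatments, uniform priors, and fixed success rates in $(0,1)$ with a unique best treatment. With a fixed number of large waves, the test comparing the sample means of the two best treatments has power tending to zero on an open set of alternatives. Under alternating Thompson sampling, if the inferior treatments are equally good, no statistic gives a consistent test at any level below $1/k$, and this threshold is sharp. If they are not equally good, the likelihood ratio statistic is consistent. For modified Thompson sampling with many waves, we find the best exponential rate of the p-value in the limit of large wave sizes. Unless the inferior treatments are equally good, it is strictly below the rate for a lottery with the same limiting assignment shares.

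Keywords: Experimental design, randomization inference, Thompson sampling
JEL Codes: C12, C93, C11

# 1 Introduction

Randomization tests are an attractive way to report the results of an adaptive experiment. Adaptivity distorts the distribution of conventional statistics, and outcomes may drift between waves. A randomization test handles both problems. The analyst holds the outcomes fixed, runs the assignment algorithm on them many times, and compares the observed statistic with the simulated ones. Kasy and Sautmann (2019, Section 6) propose this test for their designs and show that it controls size. They do not ask whether it rejects when treatments differ.

Take an NGO that compares four programs, with success rates $.59$, $.57$, $.36$ and $.36$, in four equal waves of modified Thompson sampling. It reports a randomization p-value for the difference in means between the first two programs. In a non-adaptive experiment this p-value would go to zero as the sample grows. We show that here it converges to a constant of at least $2/3$.

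The reason is that a successful algorithm leaves a trace in the outcomes. Later waves do better than the first because the weak programs have been dropped. In a re-run, the programs that happen to be favored after the first wave get credit for this improvement. The re-run therefore produces spurious effects that do not shrink with the sample size.

In this example a different statistic solves the problem. That is not always possible. Kasy and Sautmann derive modified Thompson sampling from *alternating* Thompson sampling, which never assigns the same treatment twice in a row. Suppose that one treatment works better and the others are equally good. Alternating Thompson sampling identifies the best treatment at an exponential rate, and it never stops randomizing. Yet no randomization test of level below $1/k$ is consistent. Level $1/k$ is what one gets by naming the winner in advance.

For modified Thompson sampling with many waves, we show that the p-value can be made exponentially small. We find its best exponent in the limit of large waves. Together, these results show that designs which learn the best policy at the same rate can differ widely in the randomization inference they support.

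Randomization tests for response-adaptive trials are studied by Wei (1988) and Simon and Simon (2011), and are extended by Nair and Janson (2023). The closest earlier work on their power is in the clinical trials literature. Villar et al. (2018) find losses of power in simulations, and Proschan and Dodd (2019) give examples of the limitations of such tests. The idea that adaptivity confounds treatment effects with time trends comes from this literature. Ham and Qiu (2023) study power against local alternatives in a normal model. We are not aware of earlier limits for the p-value under fixed alternatives for these algorithms, or of an impossibility result for them that covers all statistics.

We borrow three tools. Permuter et al. (2011) show that the directed information of Massey (1990) is an error exponent for testing causal influence; Proposition 1 is a version of this idea for p-values. Zhang et al. (2020) show that batched assignment probabilities remain random in the limit when treatments are equally good. The limiting shares in Section 4.1 are due to Russo (2016), Kasy and Sautmann (2019) and, in corrected form, Ariu et al. (2021). Our contributions are Propositions 2 to 4.

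Section 2 introduces the setup. Section 3 considers few large waves, Section 4 considers many waves, and Section 5 concludes. All proofs are in the appendix.

# 2 Randomization tests for adaptive designs

## 2.1 Setup

**Treatments and outcomes.** There are $T$ waves of $N$ units, indexed by $i=1,\dots,M$, where $M=NT$. Unit $i$ receives treatment $D_i\in\{1,\dots,k\}$, with $k\ge3$, and has outcome $Y_i\sim Ber(\theta^{D_i})$. Throughout, $\boldsymbol\theta$ is fixed and
$$1>\theta^1>\theta^2\ge\dots\ge\theta^k>0 .$$
We write $m^d$, $r^d$ and $\hat\theta^d=r^d/m^d$ for the current number of units, number of successes, and sample mean of treatment $d$.

**Algorithms.** The algorithms use independent uniform priors. Let $p_t^d$ be the posterior probability, before wave $t$, that $d$ is best, and let
$$q_t^d=\frac{p_t^d(1-p_t^d)}{\sum_e p_t^e(1-p_t^e)} .$$
*Modified Thompson* sampling, also known as exploration sampling, assigns $Nq_t^d$ units of wave $t$ to treatment $d$. These numbers are rounded up or down at random, preserving their means and their sum. The assignments are placed in uniformly random order. *Expected Thompson* sampling does the same with $p_t^d$.

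*Alternating Thompson* sampling has $N=1$. The first treatment is uniform. After treatment $e$, it assigns $d\ne e$ with probability $p_t^d/(1-p_t^e)$.

**Tests.** Let $Q(\boldsymbol d|\boldsymbol y)$ be the probability that the algorithm produces the assignments $\boldsymbol d$ when it is fed the fixed outcomes $\boldsymbol y$. A *randomization test* of level $\alpha$ is any rejection probability $\phi(\boldsymbol d,\boldsymbol y)$ such that
$$\sum_{\boldsymbol d}Q(\boldsymbol d|\boldsymbol y)\,\phi(\boldsymbol d,\boldsymbol y)\le\alpha\quad\text{for all }\boldsymbol y .$$
These are all the tests that are valid under the sharp null for arbitrary fixed outcomes. A sequence of tests is *consistent* if its power at $\boldsymbol\theta$ tends to 1.

A *randomization p-value* is any $\pi(\boldsymbol d,\boldsymbol y)$ with $Q(\pi\le\alpha|\boldsymbol y)\le\alpha$ for all $\alpha$ and $\boldsymbol y$. The p-value of a statistic is the probability that a re-run gives a value at least as large as the observed one. The corresponding test rejects when $\pi\le\alpha$.

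**Information.** Let $h$ be the binary entropy, $\mathrm{kl}$ the Bernoulli Kullback–Leibler divergence, and $f_x(y)=x^y(1-x)^{1-y}$. For assignment shares $\boldsymbol w$, define
$$I(\boldsymbol w)=\sum_d w^d\,\mathrm{kl}(\theta^d,\boldsymbol w\cdot\boldsymbol\theta)=h(\boldsymbol w\cdot\boldsymbol\theta)-\sum_d w^dh(\theta^d).$$
Let $J_d$ be the value of $I$ when $w^1=w^d=1/2$.

## 2.2 The evidence available to a randomization test

The data have probability $Q(\boldsymbol d|\boldsymbol y)L_{\boldsymbol\theta}(\boldsymbol d,\boldsymbol y)$, where $L_{\boldsymbol\theta}=\prod_i f_{\theta^{d_i}}(y_i)$. Let $P_{\boldsymbol\theta}(\boldsymbol y)$ be the marginal probability of the outcomes. We define the *evidence*
$$\iota_M=\log\frac{L_{\boldsymbol\theta}(\boldsymbol D,\boldsymbol Y)}{P_{\boldsymbol\theta}(\boldsymbol Y)} .$$
Its expectation is the directed information from treatments to outcomes.

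Let $\pi_{LR}$ be the p-value of the statistic $\Lambda=\max_{\boldsymbol\nu}L_{\boldsymbol\nu}$. This is also the p-value of the usual likelihood ratio, whose denominator depends only on $\boldsymbol y$.

**Proposition 1** *Consider any assignment algorithm and any sequence of randomization p-values $\pi$. With probability tending to 1 as $M\to\infty$,*
$$-\log\pi\le\iota_M+2\log M,\qquad -\log\pi_{LR}\ge\iota_M-(2k+1)\log(M+1).$$

The best exponent of a randomization p-value is therefore $\iota_M/M$, and the likelihood ratio attains it.

# 3 Few large waves

We first fix $T\ge2$ and let $N\to\infty$. Set $j=1$ for expected Thompson sampling and $j=2$ for modified Thompson sampling. In the latter case we assume
$$\big(1+k(T-2)/2\big)J_2<J_3. \tag{3.1}$$
This keeps treatment 2 as the main competitor of treatment 1 throughout. For $T=2$ it just says that $\theta^2>\theta^3$. The average outcome then tends to $a$ in the first wave and to $b>a$ in later waves, where
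$$a=\frac1k\sum_{d=1}^k\theta^d,\qquad b=\frac1j\sum_{d=1}^j\theta^d .$$

**The limit of a re-run.** Let $\boldsymbol Z$ and $\boldsymbol Z'$ be independent standard normal vectors in $\mathbb R^k$. Let $p^d(\boldsymbol Z)$ be the probability, given $\boldsymbol Z$, that coordinate $d$ of $\boldsymbol Z+\boldsymbol Z'$ is the largest. Let $\boldsymbol W$ be the shares that the algorithm assigns at these posterior probabilities. Define
$$V^d=W^d+\frac{T-2}{j}\,\mathbf 1(W^d\text{ is among the } j\text{ largest}),\qquad U^d=\frac{kV^d}{1+kV^d},$$
and $G(x)=P(|U^1-U^2|\ge x)$. The function $G$ depends only on $k$, $T$ and $j$.

**Proposition 2** *Consider expected Thompson sampling, or modified Thompson sampling under (3.1). Fix $T\ge2$ and let $N\to\infty$.*

1. *$G$ is continuous and $G(0)=1$. For $d\neq e$, the p-value of $|\hat\theta^d-\hat\theta^e|$ converges in probability to*
$$G\left(\frac{|\theta^d-\theta^e|}{b-a}\right).$$
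2. *For every $\alpha<1$ there is a nonempty open set of $\boldsymbol\theta$ on which the level $\alpha$ test based on $|\hat\theta^1-\hat\theta^2|$ has power tending to 0. The same holds for the absolute two-sample $t$-statistic.*
3. *In probability, $\iota_M/M\to\big[I(1/k,\dots,1/k)+(j-1)(T-1)J_2\big]/T$. The likelihood ratio test is thus consistent.*

A difference in means is therefore detected only if it is large enough relative to $b-a$, the improvement in outcomes that the algorithm achieved. More data do not change this.

**A calibrated example.** Let $\boldsymbol\theta=(.59,.57,.36,.36)$, the rounded values in one of the calibrations of Kasy and Sautmann (2019, Section 4.1). Consider modified Thompson sampling with $4\le T\le10$. Condition (3.1) holds, because $J_2<.0005$ and $J_3>.026$. For the two best treatments, the argument of $G$ is $.02/.11<.19$.

The two treatments favored in a re-run have $V^d\ge1$, so that $U^d\ge4/5$. The others have $V^d\le1/3$, so that $U^d\le4/7$. The difference exceeds $.22$. With probability $2/3$, exactly one of treatments 1 and 2 is favored. The limiting p-value is therefore at least $2/3$.

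# 4 Many waves

We now fix $N$ and let $T\to\infty$.

## 4.1 Limiting assignment shares

Define
$$K(u,x;v,y)=\min_z\big[u\,\mathrm{kl}(x,z)+v\,\mathrm{kl}(y,z)\big],\qquad C_d(v)=K(\tfrac12,\theta^1;v,\theta^d).$$
For $d\ge2$, $C_d$ is continuous and strictly increasing, and $C_d(0)=0$. Hence there is a unique vector of shares $\boldsymbol\lambda$ with $\lambda^1=1/2$ such that $C_d(\lambda^d)$ takes the same value $\Gamma>0$ for all $d\ge2$.

Under both modified and alternating Thompson sampling, $m^d/M\to\lambda^d$ and $1-p^1=e^{-\Gamma M+o(M)}$ almost surely (Lemma 2). By these measures, the two algorithms are equivalent.

## 4.2 Alternating Thompson sampling

**Proposition 3** *Consider alternating Thompson sampling.*

1. *Suppose that $\theta^2=\dots=\theta^k$. A consistent sequence of level $\alpha$ randomization tests exists if and only if $\alpha\ge1/k$. Tests that are invariant to relabeling the treatments are not consistent at any level $\alpha<1$. As $\alpha\to0$, power tends to 0 uniformly over tests and sample sizes.*
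2. *Suppose that $\theta^2>\theta^k$, and let $\bar\theta=2\sum_{d\ge2}\lambda^d\theta^d$. For some $c>0$,*
$$c-o_P(1)\le\frac{\iota_M}{M}\le\sum_{d\ge2}\lambda^d\,\mathrm{kl}(\theta^d,\bar\theta)+o_P(1).$$
*The likelihood ratio test is thus consistent.*

Eventually the best treatment goes to every second unit, so the mean outcome has period two. A re-run that falls into step with this pattern reproduces the advantage of the best treatment in full. Only differences among the inferior treatments remain as evidence.

The main work is in showing that the threshold is $1/k$. We construct a finite string of outcomes that forces a re-run into step with probability arbitrarily close to one. By symmetry, treatment 1 is the one in step with probability close to $1/k$. The string is long, so the shortfall in power that the proof guarantees at conventional levels is very small.

## 4.3 Modified Thompson sampling

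Modified Thompson sampling randomizes the position of the best treatment, which prevents this failure. With large waves, however, it tends to sample one competitor at a time. The average outcome of a wave then reveals that competitor's success rate, and this information is lost to the test. Define
$$J=\sum_{d\ge2}2\lambda^dJ_d .$$

**Proposition 4** *Fix $N$ and let $T\to\infty$.*

1. *Under modified Thompson sampling, $\iota_M/M\ge c_N-o_P(1)$ for some $c_N>0$. Moreover,*
$$|\iota_M/M-J|\le\epsilon_N+o_P(1),$$
*for constants $\epsilon_N$ that tend to 0 as $N\to\infty$.*
2. *Under any algorithm whose assignment probabilities for unit $i$, given all earlier units, converge almost surely to $\boldsymbol\lambda$, we have $\iota_M/M\to I(\boldsymbol\lambda)$ in probability. No algorithm with limiting shares $\boldsymbol\lambda$ has a larger exponent.*
3. *$J\le I(\boldsymbol\lambda)$, with equality if and only if $\theta^2=\dots=\theta^k$.*

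For an example of the lottery in part 2, evaluate $\boldsymbol\lambda$ at the current posterior means, using equal shares if there is no unique leader. Mix in equal shares with weight $t^{-1/2}$, and draw treatments independently. Every treatment is then sampled infinitely often. The probabilities converge because $\boldsymbol\lambda$ is continuous in $\boldsymbol\theta$.

# 5 Conclusion

A randomization test conditions on the outcomes, and in an adaptive experiment the outcomes reveal part of what the algorithm has learned. Pairwise comparisons of pooled means can then lose all power. The likelihood ratio attains the best exponent under any algorithm, but that exponent depends on how the shares are implemented, and it can be zero.

Our results are asymptotic and concern fixed alternatives. We have not determined the exact exponent for modified Thompson sampling at a given wave size, or for alternating Thompson sampling when the inferior treatments differ.

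# References

Ariu, K., Kato, M., Komiyama, J., McAlinn, K., and Qin, C. (2021). Policy choice and best arm identification: Asymptotic analysis of exploration sampling. arXiv:2109.08229.

Ham, D. W. and Qiu, J. (2023). Hypothesis testing in adaptively sampled data: ART to maximize power beyond iid sampling. *TEST*, 32.

Kasy, M. and Sautmann, A. (2019). Adaptive treatment assignment in experiments for policy choice. Draft of April 15. Revised version in *Econometrica*, 89(1):113–132, 2021.

Massey, J. L. (1990). Causality, feedback and directed information. In *International Symposium on Information Theory and its Applications*.

Nair, Y. and Janson, L. (2023). Randomization tests for adaptively collected data. arXiv:2301.05365.

Permuter, H. H., Kim, Y.-H., and Weissman, T. (2011). Interpretations of directed information in portfolio theory, data compression, and hypothesis testing. *IEEE Transactions on Information Theory*, 57(6):3248–3259.

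Proschan, M. A. and Dodd, L. E. (2019). Re-randomization tests in clinical trials. *Statistics in Medicine*, 38(12):2292–2302.

Russo, D. (2016). Simple Bayesian algorithms for best arm identification. arXiv:1602.08448.

Simon, R. and Simon, N. R. (2011). Using randomization tests to preserve type I error with response adaptive and covariate adaptive randomization. *Statistics & Probability Letters*, 81(7):767–772.

Villar, S. S., Bowden, J., and Wason, J. (2018). Response-adaptive designs for binary responses: How to offer patient benefit while being robust to time trends? *Pharmaceutical Statistics*, 17(2):182–197.

Wei, L. J. (1988). Exact two-sample permutation tests based on the randomized play-the-winner rule. *Biometrika*, 75(3):603–606.

Zhang, K. W., Janson, L., and Murphy, S. A. (2020). Inference for batched bandits. In *Advances in Neural Information Processing Systems*, 33.

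# A Appendix: Proofs

We write $\Pi$ for the posterior, $\boldsymbol\nu$ for a draw from it, and $\kappa=\min_d\min(\theta^d,1-\theta^d)$. Positive constants $c$ and $C$ may change from line to line.

## A.1 Preliminaries

**Proof of Proposition 1:** The data have probability $P_{\boldsymbol\theta}(\boldsymbol y)Q(\boldsymbol d|\boldsymbol y)e^{\iota_M}$, and $e^{\iota_M}\le\kappa^{-M}$. Under $Q$, $\pi$ stochastically dominates a uniform variable. Hence
$$P\big(e^{\iota_M}\le M^{-2}/\pi\big)\le\int_0^1\min(M^{-2}/u,\kappa^{-M})\,du=O(1/M).$$
This is the first claim.

The maximum defining $\Lambda$ is always attained in a fixed set of at most $(M+1)^{2k}$ vectors, so $\sum_{\boldsymbol d,\boldsymbol y}Q\Lambda\le(M+1)^{2k}$. Markov's inequality under $Q$, together with $\Lambda\ge L_{\boldsymbol\theta}$, gives
$$\pi_{LR}\,e^{\iota_M}\le\sum_{\boldsymbol d}Q(\boldsymbol d|\boldsymbol Y)\Lambda(\boldsymbol d,\boldsymbol Y)\big/P_{\boldsymbol\theta}(\boldsymbol Y).$$
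The right side has expectation at most $(M+1)^{2k}$. Markov's inequality now gives the second claim. □

**Lemma 1**

1. *For any distribution $R$ on outcome sequences, $\iota_M\le\log\big(L_{\boldsymbol\theta}/R(\boldsymbol Y)\big)+O_P(1)$.*
2. *Let $\boldsymbol w_i$ be the distribution of $D_i$ given all earlier units. Then $\iota_M\ge\sum_iI(\boldsymbol w_i)-O_P(\sqrt M)$.*
3. *There are constants $\delta_N\to0$ such that, under modified Thompson sampling and in either asymptotic regime,*
$$\Big|\frac{\iota_M}M-\frac1T\sum_tI(\boldsymbol q_t)\Big|\le\delta_N+o_P(1).$$
*The same holds for expected Thompson sampling, with $\boldsymbol p_t$ in place of $\boldsymbol q_t$.*

**Proof:** Part 1 follows from $E[R(\boldsymbol Y)/P_{\boldsymbol\theta}(\boldsymbol Y)]=1$.

For part 2, let $\hat L=\prod_if_{\boldsymbol w_i\cdot\boldsymbol\theta}(Y_i)$. The ratio $P_{\boldsymbol\theta}(\boldsymbol Y)/\hat L$ is a product of factors with conditional mean 1, so it is $O_P(1)$. Also, $\log(L_{\boldsymbol\theta}/\hat L)-\sum_iI(\boldsymbol w_i)$ is a martingale with bounded increments.

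For part 3, let $S_t$ be the number of successes in wave $t$, and $n_t^d$ the number of its units assigned to $d$. Outcomes are exchangeable within waves, so
$$P_{\boldsymbol\theta}(\boldsymbol Y)=P_{\boldsymbol\theta}(S_1,\dots,S_T)\Big/\prod_t\binom N{S_t}.$$
Since the totals take at most $(N+1)^T$ values,
$$0\le-\log P_{\boldsymbol\theta}(S_1,\dots,S_T)\le T\log(N+1)+O_P(1).$$
We also have $0\le Nh(S_t/N)-\log\binom N{S_t}\le\log(N+1)$, and $\log L_{\boldsymbol\theta}=-\sum_dm^dh(\theta^d)+O_P(\sqrt M)$.

Thus $\iota_M/M$ is within $\log(N+1)/N+o_P(1)$ of the average over waves of
$$h(S_t/N)-\sum_dn_t^dh(\theta^d)/N.$$
Given earlier waves, the expected distance of this term from $I(\boldsymbol q_t)$ tends to 0 uniformly as $N\to\infty$, because $h$ is uniformly continuous. We conclude by Markov's inequality if $T$ is fixed, and by the martingale law of large numbers if $N$ is fixed. □

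**Two facts about the posterior.** The posterior density of $\nu^d$ is $\exp(-m^d\,\mathrm{kl}(\hat\theta^d,\nu^d))$ times a factor between 1 and $m^d+1$. Suppose that $n\to\infty$, $m^l/n\to u>0$ and $m^d/n\to v\ge0$, and that $\hat\theta^l\to x$ and $\hat\theta^d\to y$ with $0<y<x<1$. Laplace's method gives
$$-n^{-1}\log\Pi(\nu^d>\nu^l)\to K(u,x;v,y). \tag{A.1}$$

Next, $2p^d(1-p^d)\le\sum_ep^e(1-p^e)\le2(1-p^d)$, so that $p^d/2\le q^d\le1/2$. If $p^l\ge1/2$ and $d\ne l$, then
$$q^d\le\frac{2p^d}{1-p^l}\le\frac{2\,\Pi(\nu^d>\nu^l)}{\max_{e\ne l}\Pi(\nu^e>\nu^l)}. \tag{A.2}$$
Bound (A.2) also holds for the probability that alternating Thompson sampling assigns $d$. Finally, $\boldsymbol q$ is ordered like $\boldsymbol p$, because $q^d-q^e$ is a positive multiple of $(p^d-p^e)(1-p^d-p^e)$.

## A.2 Proof of Proposition 2

Suppose that, before some wave, the ratios $m^d/N$ have positive limits and the sample means have limits in $(0,1)$ with a unique leader $l$. Expected Thompson sampling then gives $l$ a share tending to 1. If a unique competitor minimizes the exponent in (A.1), then by (A.2) modified Thompson sampling gives shares tending to $1/2$ to $l$ and to that competitor.

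1. **The actual experiment.** The first wave has equal shares, so $\hat\theta^d\to\theta^d$ for all $d$. For $j=1$, later waves concentrate on treatment 1.

   For $j=2$ we use induction. Before wave $t\geq2$, treatments 1 and 2 each have $m^d/N\to u=1/k+(t-2)/2$. The exponent of treatment 2 is $2uJ_2$. That of any $d\ge3$ is at least $2J_d/k\ge2J_3/k$. By (3.1), wave $t$ is split between treatments 1 and 2.

   The wave averages therefore tend to $(a,b,\dots,b)$. Claim 3 follows from Lemma 1.3 and Proposition 1.

2. **The second wave of a re-run has shares $\boldsymbol W$.** By a subsequence argument, we may fix outcome sequences whose wave averages tend to $(a,b,\dots,b)$. The first wave of a re-run is a random partition. Center its sample means at the wave average and divide by $\sqrt{ka(1-a)/N}$. By the central limit theorem for sampling without replacement, they converge to $\boldsymbol Z$ minus its average.

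   On the same scale, the Beta posteriors are asymptotically normal with unit variance. The shares of wave 2 therefore converge in distribution to $\boldsymbol W$. These shares are strictly ordered like $\boldsymbol Z$, so they are almost surely distinct.

3. **The re-run keeps its favorites.** In each wave, the successes of a treatment differ by $O_P(\sqrt N)$ from its number of units times the wave average. A treatment with $vN$ units after the first wave thus has limiting mean
$$x(v)=a+(b-a)\frac{kv}{1+kv}.$$
   The leader is the treatment with the largest $v$.

   For a competitor, $(1/k+v)\,\mathrm{kl}(x(v),z)$ equals $\mathrm{kl}(a,z)/k+v\,\mathrm{kl}(b,z)$ minus the minimum of this expression over $z$. By the envelope theorem, its exponent in (A.1) has derivative $\mathrm{kl}(b,z)-\mathrm{kl}(b,x(v))$ in $v$, where $z$ is the minimizer in $K$. This is negative, since $x(v)<z<b$. The main competitor is therefore the treatment with the second largest $v$.

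   By induction, the final values of $v$ converge in distribution to $\boldsymbol V$, and the sample means converge jointly to $a+(b-a)\boldsymbol U$.

4. **The limiting p-value.** Fix the set of favored treatments in the formula for $U^1-U^2$. The result is a real analytic function of $\boldsymbol Z\in\mathbb R^k$. It is not constant, since it changes when two unequal coordinates $Z^1,Z^2$ are swapped. Its level sets therefore have measure zero, so $|U^1-U^2|$ has no atoms. As $\boldsymbol U$ is exchangeable, claim 1 follows.

5. **Power tending to zero.** Take $\boldsymbol\theta$ near a point with $\theta^1=\theta^2>\theta^3$. There (3.1) holds, and $b-a$ is bounded away from 0. Consider either the difference in means or the $t$-statistic divided by $\sqrt N$. Its limit in the actual experiment tends to 0 as $\boldsymbol\theta$ approaches this point. Its limit in a re-run is continuous in $\boldsymbol\theta$ and almost surely positive at the point. For $\boldsymbol\theta$ close enough, the second limit exceeds the first with probability greater than $\alpha$. This proves claim 2. □

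## A.3 The posterior after many waves

For $d\ge2$, let $x_d=(\theta^1/2+\lambda^d\theta^d)/(1/2+\lambda^d)$. This is the minimizer in $C_d(\lambda^d)$.

**Lemma 2** *Under modified Thompson sampling with fixed $N$, and under alternating Thompson sampling, almost surely $m^d/M\to\lambda^d$ and $1-p^1=e^{-\Gamma M+o(M)}$. Moreover, for $d\ge2$,*
$$\log\frac{p_{t+1}^d}{p_t^d}=\sum_{i\in\text{wave }t:\ D_i\in\{1,d\}}\log\frac{f_{x_d}(Y_i)}{f_{\theta^{D_i}}(Y_i)}+o(1), \tag{A.3}$$
*uniformly over the possible data of wave $t$.*

**Proof:** Convergence of the shares follows the argument of Russo (2016). If some treatments were sampled only finitely often, their $p_t^d$ would have positive limits. This contradicts the conditional Borel–Cantelli lemma. Hence $\hat{\boldsymbol\theta}\to\boldsymbol\theta$ and $p^1\to1$. Under either algorithm it follows that $m^1/M\to1/2$.

Suppose that $m^d/M\ge\lambda^d+\epsilon$ at a late time. Then $m^e/M\le\lambda^e$ for some $e\ge2$. By (A.1) and (A.2), the probability of assigning $d$ is exponentially small, so $d$ is assigned only finitely often at such times. Thus $\limsup m^d/M\le\lambda^d$ for all $d$, and the shares converge. The rate for $1-p^1$ follows from (A.1).

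On $\{\nu^d\ge\nu^1\}$, the strictly convex function $\sum_e\lambda^e\,\mathrm{kl}(\theta^e,\nu^e)$ is minimized by replacing coordinates 1 and $d$ of $\boldsymbol\theta$ by $x_d$. For every $e\ge2$,
$$\tfrac12\mathrm{kl}(\theta^1,x_d)<\Gamma=C_e(\lambda^e)\le\tfrac12\mathrm{kl}(\theta^1,\theta^e),$$
so $x_d>\theta^e$. The minimizer therefore lies in the closure of the set where $d$ is best. By Laplace's method, the posterior conditional on this set concentrates at the minimizer. The unconditional posterior concentrates at $\boldsymbol\theta$. By Bayes' rule, $p^d_{t+1}/p^d_t$ is the ratio of the expected likelihoods of wave $t$ under these two distributions. This gives (A.3). □

## A.4 Forcing a re-run into step

**Lemma 3** *For every $\epsilon>0$ there is a binary string of even length $L$ with the following property. Feed alternating Thompson sampling this string, followed by independent outcomes with mean $\theta^1$ at odd positions and $\theta^2$ at even positions. With probability at least $1-\epsilon$, a single treatment receives all odd positions after $L$.*

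**Proof:** We choose $\delta$ small, then $n$ large, and finally $L_1$ large.

1. **A run of $L_1$ zeros equalizes the counts.** In this step, let $\boldsymbol m_t,\boldsymbol p_t,\boldsymbol q_t$ be the values after $t$ zeros. The posterior of $-\log(1-\nu^d)$ is exponential with rate $1+m_t^d$, so
$$p_t^d=\int_0^\infty e^{-s}\prod_{e\ne d}\Big(1-\exp\Big(-s\frac{1+m_t^e}{1+m_t^d}\Big)\Big)ds .$$
   Hence $\boldsymbol q_t$ is ordered inversely to $\boldsymbol m_t$, which gives $\boldsymbol q_t\cdot\boldsymbol m_t\le t/k$. The formula also shows that step $t$ changes each $\log p^d$, and therefore each $\log q^d$, by $O(1/m_t^{D_t})$.

   Let $g_t(d)=(1-p_t^d)(m_t^d-\boldsymbol q_t\cdot\boldsymbol m_t)$. Since $\sum_dp_t^dg_t(d)=0$,
$$g_t(D_t)-E[g_t(D_{t+1})\mid\text{past}]=m_t^{D_t}-\boldsymbol q_t\cdot\boldsymbol m_t .$$
   We have $|g_t|\le t$ and $|g_t-g_{t-1}|\le Ct/m_t^{D_t}$. Summing over $t\le L_1$ gives
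$$E\sum_d(m_{L_1}^d)^2=E\sum_t(2m_t^{D_t}-1)\le L_1^2/k+O(L_1\log L_1).$$
   Therefore $m_{L_1}^d/L_1\to1/k$ in probability.

2. **The limiting urn.** Fix any finite continuation of the string and let $L_1\to\infty$. The posteriors of $L_1\nu^d/k$ converge to those of independent variables $X^d\sim Gamma(1+r^d)$. So $p^d$ converges to the probability that $X^d$ is the largest. Steps 3 to 5 use a continuation that does not depend on $L_1$, and we analyze them in this limit.

   In the limit, zeros leave $\boldsymbol p$ unchanged. During a run of zeros, the treatments form an irreducible aperiodic Markov chain with stationary distribution $\boldsymbol q$. Call a one *isolated* if it is preceded by a long run of zeros. Up to an arbitrarily small total error, each of finitely many isolated ones goes to treatment $d$ with probability $q^d$.

   If $r^d\ge r^e$, we claim that
$$\frac{p^d}{p^d+p^e}\ge P(X^d>X^e)=P\big(Bin(r^d+r^e+1,\tfrac12)>r^e\big)\ge\frac12 . \tag{A.4}$$
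   The equality follows by merging two Poisson processes. For the first inequality, let $F_d$ be the distribution function of $X^d$. Then
$$F_d(x)/F_d'(x)=\sum_{i\ge1}x^i\big/\big[(r^d+1)\cdots(r^d+i)\big].$$
   Thus $F_d'F_e/(F_e'F_d)$ is a ratio of power series whose coefficient ratios are nondecreasing, so it is nondecreasing in $x$. The probabilities $p^d$ and $p^e$ are the integrals of $F_d'F_e$ and $F_e'F_d$, weighted by the product of the other distribution functions. This weight is nondecreasing, so it can only raise the ratio of the integrals.

   In particular, $\boldsymbol q$ is ordered like $\boldsymbol r$. Since no $q^d$ exceeds $1/2$, the two largest are at least $1/(2k)$.

3. **Isolated ones open a gap.** Observe $|r^d-r^e|$ at the times when $d$ or $e$ receives a one. It increases with probability at least $1/2$, so it can be coupled to dominate the absolute value of a simple random walk. Among the first $n$ ones, the expected number of its moves from values at most $\delta\sqrt n$ is therefore at most $C\delta n$, for large $n$.

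   The pair ranked second and third moves with probability at least $1/(2k)$ at each step. Summing over pairs, we find a non-random $n_0<n$ such that, after $n_0$ isolated ones, the second largest $r^d$ exceeds the third by $\delta\sqrt n$ with probability at least $1-C\delta$. Call the top two treatments the favorites.

4. **Another $n$ isolated ones widen the gap.** Suppose that both favorites lead all other treatments by at least $\delta\sqrt n/2$. Let $d$ be a favorite, $e$ a non-favorite, and $s=1-p^d-p^e$. Then $s\ge p^e$ and $r^d+r^e\le2n$. By (A.4),
$$\frac{q^d}{q^e}=\frac{p^d(p^e+s)}{p^e(p^d+s)}\ge\frac{2p^d}{p^d+p^e}\ge1+c,$$
   where $c$ depends on $\delta$ but not on $n$. So $r^d-r^e$ has drift bounded away from zero. By Azuma's inequality, with probability tending to 1 as $n\to\infty$, all these leads stay above $\delta\sqrt n/2$ and end above $cn$.

5. **The pattern $(1,0)$, repeated $n^3$ times, selects a winner.** At each step at least one favorite is available. By (A.4) and Hoeffding's inequality, a non-favorite is chosen with probability at most $Ce^{-cn}$, as long as none has been chosen in this stage. With probability tending to 1, the favorites alternate throughout. One of them, which we call $l$, receives all $n^3$ ones. Every other treatment has at most $2n$ successes.

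6. **Repeating the pattern $L_1^2$ more times separates the means.** We return to the exact Beta posteriors. With probability tending to 1 as $L_1\to\infty$, all failure counts lie between $L_1/(2k)$ and $2L_1/k$ at the start of this stage. While $l$ receives every one, it gains only successes and the others gain only failures.

   With $r$ successes and $s$ failures, the posterior odds $\nu/(1-\nu)$ have second moment $(r+1)(r+2)/(s(s-1))$. Markov's inequality for the squared odds ratio gives
$$1-p^l\le\sum_{e\ne l}\Pi(\nu^e>\nu^l)\le Cn^2/(r^l)^2 .$$
   This bounds the probability that $l$ misses the next one. The sum over $r^l\ge n^3$ is $O(1/n)$.

   The string ends here, and we choose the parity of $L_1$ to make its length even. For large $L_1$ we now have $\hat\theta^l\ge\theta^1$ and $\hat\theta^e\le\theta^2$ for $e\ne l$. All counts are at least $L_1/(2k)$.

7. **The winner stays in step.** Let $\gamma=(\theta^1-\theta^2)/4$. Stop when $l$ misses an odd position, when $\hat\theta^l<\theta^1-\gamma$, or when $\hat\theta^e>\theta^2+\gamma$ for some $e\ne l$. Until then, $l$ receives fresh $Ber(\theta^1)$ outcomes and the others receive fresh $Ber(\theta^2)$ outcomes. By Hoeffding's inequality, stopping for one of the last two reasons has probability at most $k\sum_{m\ge L_1/(2k)}e^{-2\gamma^2m}$.

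   Before stopping, $m^e\le2m^l$. The formula for the posterior density in Section A.1 then gives $p^e\le\exp(-cm^e)$ for $e\ne l$. In particular, a miss at position $L+1$ has vanishing probability.

   At an even position, let $u=1-p^l$. The treatment $D$ equals $e$ with probability $p^e/u$. Its outcome multiplies $1-p^l$ by at most $m^e+2$, because each outcome has predictive probability at least $1/(m^e+2)$. For large $L_1$, the probability of a miss at the next position is thus at most
$$\sum_{e\ne l}p^e(m^e+2)\le\sum_{e\ne l}\sqrt{p^e}\le\sqrt{ku}\le k\sum_{e\ne l}\frac{p^e}{u}\sqrt{p^e}\le k\,E\big[\exp(-cm^D/2)\mid\text{past}\big].$$
   Each treatment is drawn at most once at each value of its count. The total probability of stopping at such a miss is therefore at most $k^2\sum_{m\ge L_1/(2k)}e^{-cm/2}$, which tends to 0. □

## A.5 Proof of Proposition 3

1. **The threshold $1/k$.** Suppose that $\theta^2=\dots=\theta^k$. Let $R$ be the distribution of the outcomes in Lemma 3, with $M>L$. Let $A_d$ be the set of assignments that give all odd positions after $L$ to $d$. By symmetry,
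$$\sum_{\boldsymbol y}R(\boldsymbol y)Q(A_1|\boldsymbol y)\ge(1-\epsilon)/k.$$
   On $A_1$, the even positions after $L$ go to inferior treatments, so $L_{\boldsymbol\theta}(\boldsymbol d,\boldsymbol y)\ge\kappa^LR(\boldsymbol y)$. Any level $\alpha$ test therefore accepts with probability at least
$$\kappa^L\sum_{\boldsymbol y}R(\boldsymbol y)\sum_{\boldsymbol d\in A_1}Q(\boldsymbol d|\boldsymbol y)(1-\phi)\ge\kappa^L\Big(\frac{1-\epsilon}k-\alpha\Big).$$
   If $\alpha<1/k$, this is positive for small $\epsilon$, and it does not depend on $M$.

   An invariant test spends the same size on each of the disjoint sets $A_d$. For such a test we can replace $\alpha$ by $\alpha/k$ in this bound.

   Conversely, consider the test that rejects when $p^1$ is strictly the largest final posterior probability. It has level $1/k$ by symmetry, and it is consistent by Lemma 2.

2. **Upper bounds on the evidence.** By Lemma 2, $\sum_t(1-p_t^1)<\infty$. So treatment 1 eventually receives every second unit, almost surely. Apply Lemma 1.1 to the equal mixture of the two product distributions whose means alternate between $\theta^1$ and $\bar\theta$. This gives the upper bound in claim 2.

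   If $\theta^2=\dots=\theta^k$, the ratio of $L_{\boldsymbol\theta}$ to one of these product distributions is eventually constant. Hence $\sup_MP(\iota_M>x)\to0$ as $x\to\infty$. The power of a level $\alpha$ test is at most $P(\iota_M>x)+e^x\alpha$. This completes claim 1.

3. **The choice among inferior treatments stays random.** This step holds whether or not the inferior treatments differ. Let $\boldsymbol\ell_n=(\log p^d)_{d\ge2}$ after the $n$th outcome of treatment 1, and let $\rho_n=\max_d\ell_n^d-\min_d\ell_n^d$. The next unit receives $d\geq2$ with probability $w_n^d\propto\exp(\ell_n^d)$. Put $B_d=\mathrm{kl}(\theta^d,x_d)>0$.

   By (A.3) and eventual alternation, $\boldsymbol\ell_{n+1}-\boldsymbol\ell_n=\boldsymbol\xi_n+o(1)$. Here $\boldsymbol\xi_n$ is the bounded contribution to (A.3) of the next unit and of the next outcome of treatment 1. Its conditional mean is
$$-\mathrm{kl}(\theta^1,x_d)-w_n^dB_d=-2\Gamma+B_d(2\lambda^d-w_n^d).$$

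   Let $\Psi(\boldsymbol\ell)=\min_z\sum_{d\geq2}(\ell^d-z)^2/B_d$. This is a nonnegative quadratic form whose gradient sums to zero. We have
$$\Psi(\boldsymbol\ell_{n+1})-\Psi(\boldsymbol\ell_n)=\nabla\Psi(\boldsymbol\ell_n)\cdot\boldsymbol\xi_n+o(\rho_n)+O(1).$$
   The first term has conditional mean
$$2\sum_{d\ge2}(2\lambda^d-w_n^d)\ell_n^d\le-4\rho_n\min_d\lambda^d+2\log k,$$
   where we used $\sum_dw_n^d\ell_n^d\ge\max_d\ell_n^d-\log k$.

   Let $H_n=\sum_{i\le n}\rho_i$. The increments of $\rho_n$ are eventually bounded, so $\max_{i\le n}\rho_i=O(1+\sqrt{H_n})$. The centered first terms thus form a martingale with conditional variance $O(1+H_n^{3/2})$. By the martingale strong law, it is $o(H_n)+O(1)$.

   Summing the increments and using $\Psi\ge0$ gives $H_n\le Cn$ eventually, for a non-random $C$. For at least half of the indices $i\le n$, therefore, $\rho_i\le2C$ and all $w_i^d\ge e^{-2C}/k$.

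4. **The lower bound.** If $\theta^2>\theta^k$, then $I(\boldsymbol w_i)$ is bounded away from zero at these indices. Lemma 1.2 and Proposition 1 complete claim 2. □

## A.6 Proof of Proposition 4

1. **A positive exponent.** The first unit of wave $t$ has assignment probabilities $\boldsymbol q_t$. Since $q_t^1\to1/2$, $I(\boldsymbol q_t)$ is eventually bounded below by a positive constant. Now apply Lemma 1.2.

2. **If $\theta^d\ne\theta^e$, then $x_d\ne x_e$.** Suppose that $x_d=x_e=x$. The definition of $x_d$ gives $\lambda^d(x-\theta^d)=\lambda^e(x-\theta^e)$. The definition of $\boldsymbol\lambda$ gives $\lambda^d\,\mathrm{kl}(\theta^d,x)=\lambda^e\,\mathrm{kl}(\theta^e,x)$. By strict convexity, $\mathrm{kl}(y,x)/(x-y)$ is strictly monotone in $y<x$. Hence $\theta^d=\theta^e$.

3. **Few waves mix unequal competitors.** Let $N$ be large. Call wave $t$ *mixed* if $|\log(p_t^d/p_t^e)|\le\log N$ for some $d,e\ge2$ with $\theta^d\ne\theta^e$.

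   Condition on earlier waves, on the assignment in wave $t$, and on its outcomes for treatments other than 1. By (A.3), $\log(p_{t+1}^d/p_{t+1}^e)$ is within $o(1)$ of an affine function of the number of successes of treatment 1. The slope is $\operatorname{logit}x_d-\operatorname{logit}x_e$, which is nonzero by step 2.

   For large $t$, that number is binomial with at least $N/3$ trials, so its point probabilities are $O(N^{-1/2})$. Wave $t+1$ is therefore mixed with conditional probability at most $C\log N/\sqrt N$. By the martingale law of large numbers, the same bound holds for the upper limit of the fraction of mixed waves.

4. **The exponent.** Take a late wave that is not mixed, and let $d$ maximize $p_t^d$ over $d\ge2$. By (A.2), every $e\ge2$ with $\theta^e\ne\theta^d$ has $q_t^e\le2/N$. Since $q_t^1\to1/2$,
$$I(\boldsymbol q_t)=\sum_{e\ge2}2q_t^eJ_e+O(1/N)+o(1).$$
   The average of $\boldsymbol q_t$ converges to $\boldsymbol\lambda$, by Lemma 2 and unbiased rounding. Lemma 1.3 and step 3 give claim 1, with $\epsilon_N=\delta_N+O(\log N/\sqrt N)$ for large $N$. For the remaining $N$, any sufficiently large constant serves as $\epsilon_N$.

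5. **The comparison.** Apply Lemma 1.1 with i.i.d. $Ber(\boldsymbol\lambda\cdot\boldsymbol\theta)$ outcomes. It gives $\iota_M/M\le I(\boldsymbol\lambda)+o_P(1)$ whenever the shares tend to $\boldsymbol\lambda$. Lemma 1.2 gives the matching lower bound in claim 2. Finally,
$$I(\boldsymbol\lambda)-J=h\Big(\sum_{d\ge2}2\lambda^d\,\frac{\theta^1+\theta^d}2\Big)-\sum_{d\ge2}2\lambda^d\,h\Big(\frac{\theta^1+\theta^d}2\Big).$$
   Claim 3 follows from the strict concavity of $h$. □
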